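# A Short Proof of the Storage Theorem for Forgetting Learning in Bidirectional Associative Memory

Claude

*Autonomous unpublished manuscript*

**Under forgetting learning, a bidirectional associative memory (BAM) gradually loses its older pattern pairs. Leung and Chan (1997) stated an explicit age below which a given pair is a fixed point with probability tending to one, assuming independent equiprobable bipolar components and layers of proportional size. We give a short, self-contained proof of this theorem, with an explicit error bound. The proof covers every age up to the stated threshold, where the original estimate is insufficient. It has one lemma, obtained by applying the same covariance identity to fair coins and to biased coins. No normal variable, limit theorem, induction, or optimization is used.**

## 1 Introduction

An associative memory can recall an item exactly only if that item is a stable state of the network. In the bidirectional associative memory (BAM) of Kosko (1988), the items are library pairs $(X_h,Y_h)$, where

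$$X_h=(x_{1h},\ldots,x_{nh})^T\in\{-1,1\}^n,\qquad Y_h=(y_{1h},\ldots,y_{ph})^T\in\{-1,1\}^p .$$

The two layers are joined by a $p\times n$ matrix $W$. A pair $(X,Y)$ is a fixed point when

$$Y=\operatorname{sgn}(WX)\quad\text{and}\quad X=\operatorname{sgn}(W^TY), \tag{1.1}$$

with the convention that a neuron receiving zero input keeps its state.

Forgetting learning starts from the zero matrix. At step $h$, it multiplies the matrix by a forgetting constant $\alpha\in(0,1)$ and adds $Y_hX_h^T$. After $t$ steps,

$$W=\sum_{h=1}^{t}\alpha^{t-h}\,Y_hX_h^T. \tag{1.2}$$

Leung and Chan (1997) asked how old a pair can be and still satisfy equation 1.1. The corresponding capacity question for the Hopfield network without forgetting had been treated by McEliece et al. (1987).

The input to a neuron consists of a signal and a noise. After scaling, the noise is a sum $S=\sum_\ell a_\ell\varepsilon_\ell$ of independent fair signs with $\sum_\ell a_\ell^2\le1$. Leung and Chan derive the exponential bound (cf. Hoeffding 1963)

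$$\operatorname{Prob}(S\ge u)\le e^{-u^2/2} \tag{1.3}$$

and add it over the $n+p$ neurons. This gives their capacity to leading order. However, at their stated threshold and with $n=p$, the resulting bound on the failure probability can tend to 2 (see Section 3.1). The theorem as stated needs a further factor that tends to zero.

Such a factor is known to be available. For an absolute constant $C$ and all $u>0$,

$$\operatorname{Prob}(S\ge u)\le \frac{C}{u}\,e^{-u^2/2}. \tag{1.4}$$

Bounds of this kind have been obtained by comparing generalized moments with those of a normal variable (Eaton 1974; Pinelis 1994), by a change of measure (Talagrand 1995; Pinelis 2012), and by induction with an inequality for the normal tail (Bobkov et al. 2001). Combining the last argument with the reduction of Leung and Chan gives the simplest complete proof that we can assemble from earlier work.

Our proof uses only finite sums. It compares, under two product measures, the probability that reversing a single sign destroys the event $S\ge u$. The ingredients are classical. The second measure is the exponential tilt of Cramér (1938), with the parameter used by Pinelis (2012). The covariance identity is the one behind the formula of Margulis (1974) and Russo (1981), and estimating it by the Cauchy–Schwarz inequality is standard in the study of influences (see O'Donnell 2014). Our contribution is to use the identity under both measures, which produces the factor $1/u$ directly. We know of no earlier proof of equation 1.4 along these lines.

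We obtain the theorem of Leung and Chan in the following quantitative form. All logarithms are natural.

**Theorem 1.** *Let a BAM be trained by equation 1.2 with $t$ library pairs whose components are independent and equiprobable in $\{-1,1\}$. Let $N=\min(n,p)\ge27$, and let $k$ be an integer with $0\le k<t$ and*

$$k<\frac{1}{2\log(1/\alpha)}\,\log\frac{(1-\alpha^2)N}{2\log N}. \tag{1.5}$$

*Then the probability $P_*$ that $(X_{t-k},Y_{t-k})$ is a fixed point satisfies*

$$P_*\ge 1-\frac{n+p}{N\sqrt{2\log N}}. \tag{1.6}$$

*In particular, $P_*\to1$ as $n\to\infty$ with $p=rn$ for a constant $r>0$. Subject to the conditions above, $\alpha$, $t$, and $k$ may depend on $n$ in any way.*

The independence of the components and the relation $p=rn$ are the standing assumptions of Leung and Chan, so the limit statement is their theorem 1 in full.

Section 2 contains the whole proof, followed by the consequence for the recommended forgetting constant (corollary 1). Section 3 compares the proof with earlier ones, and Section 4 concludes.

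## 2 Storage Properties of Forgetting Learning

We use the following assumptions and notation:

- All components of the library pairs are independent fair signs, and $N=\min(n,p)\ge27$.
- $(X,Y)=(X_{t-k},Y_{t-k})$ is the pair under test, with components $x_i$ and $y_j$.
- $c=(1-\alpha^2)\alpha^{2k}$. Condition 1.5 is equivalent to $cN>2\log N$.

**Lemma 1.** *Let $S=\sum_\ell a_\ell\varepsilon_\ell$ be a finite sum, where the $\varepsilon_\ell$ are independent fair signs and $\sum_\ell a_\ell^2\le1$. If $u>0$ and $0\le ua_\ell\le\frac12$ for all $\ell$, then*

$$\operatorname{Prob}(S\ge u)\le\frac{e^{-u^2/2}}{u}.$$

**Proof of Lemma 1.** Let $A$ be the set of sign vectors with $S\ge u$. Let $D_\ell$ consist of the vectors in $A$ that leave $A$ when the $\ell$th sign is reversed. On $D_\ell$ we have $\varepsilon_\ell=1$, while membership in $A\setminus D_\ell$ does not depend on $\varepsilon_\ell$. Hence, under any law $R$ that makes the signs independent,

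$$\operatorname{Cov}_R(\varepsilon_\ell,\mathbf 1_A)=\operatorname{Cov}_R(\varepsilon_\ell,\mathbf 1_{D_\ell})=(1-E_R\,\varepsilon_\ell)\,R(D_\ell). \tag{2.1}$$

Let $P$ be the fair law, and let $Q$ be the product law

$$Q(\varepsilon)=\prod_\ell\frac{e^{ua_\ell\varepsilon_\ell}}{2\cosh(ua_\ell)} .$$

Then $E_Q\,\varepsilon_\ell=\tanh(ua_\ell)\le\frac12$. Also, $\cosh z\le e^{z^2/2}$ (compare the power series), so $Q(\varepsilon)\ge e^{uS-u^2/2}P(\varepsilon)\ge e^{u^2/2}P(\varepsilon)$ for every $\varepsilon\in A$. Using equation 2.1 first for $P$ and then for $Q$, we get

$$uP(A)\le E_P[S\mathbf 1_A]=\sum_\ell a_\ell P(D_\ell)\le e^{-u^2/2}\sum_\ell a_\ell Q(D_\ell)\le 2e^{-u^2/2}\operatorname{Cov}_Q(S,\mathbf 1_A). \tag{2.2}$$

Since $\operatorname{Var}_Q S\le\sum_\ell a_\ell^2\le1$ and $\operatorname{Var}_Q\mathbf 1_A\le\frac14$, the last covariance is at most $\frac12$ by the Cauchy–Schwarz inequality. ∎

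**Proof of Theorem 1.** Take any $u>0$ such that

$$u^2\le cN\quad\text{and}\quad u^2\le N/4. \tag{2.3}$$

Fix $j$ and put $\sigma=\sqrt{n/(1-\alpha^2)}$. The term $h=t-k$ of equation 1.2 contributes $\alpha^kn=\sigma\sqrt{cn}$ to $y_j(WX)_j$. Thus

$$y_j(WX)_j=\sigma\left(\sqrt{cn}-S\right),\qquad S=\sum_{h\ne t-k}\ \sum_{i=1}^n\frac{\alpha^{t-h}}{\sigma}\,\varepsilon_{ih},$$

where $\varepsilon_{ih}=-y_jy_{jh}x_ix_{ih}$. Given $X$ and $Y_1,\ldots,Y_t$, the $\varepsilon_{ih}$ are distinct components $x_{ih}$ multiplied by fixed signs, so they are independent and fair. The squared coefficients of $S$ add up to at most $n\sigma^{-2}\sum_{s\ge0}\alpha^{2s}=1$, and each coefficient is at most $1/\sqrt N\le1/(2u)$. As $\sqrt{cn}\ge u$, lemma 1 gives

$$\operatorname{Prob}\big(y_j(WX)_j\le0\big)\le\operatorname{Prob}(S\ge u)\le\frac{e^{-u^2/2}}{u}.$$

Exchanging the layers gives the same bound for each event $x_i(W^TY)_i\le0$. If none of these $n+p$ events occurs, then $(X,Y)$ is a fixed point. Therefore

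$$1-P_*\le(n+p)\,\frac{e^{-u^2/2}}{u}. \tag{2.4}$$

The choice $u=\sqrt{2\log N}$ satisfies condition 2.3, by condition 1.5 and because $8\log N\le N$ for $N\ge27$. With this choice, equation 2.4 becomes equation 1.6. Finally, when $p=rn$, the ratio $(n+p)/N=1+\max(r,1/r)$ is constant, so $P_*\to1$. ∎

Equation 2.4 also gives the corollary of Leung and Chan for their recommended forgetting constant. Its range of $k$ slightly exceeds that of condition 1.5, so we include the verification.

**Corollary 1.** *Let the components of the library pairs be independent fair signs, let $p=rn$ for a constant $r>0$, and let*

$$\alpha=\sqrt{1-\frac{2e\log N}{N}}. \tag{2.5}$$

*If $0\le k<t$ and $k<N/(2e\log N)$, then $P_*\to1$ as $n\to\infty$.*

**Proof of Corollary 1.** Put $\delta=1-\alpha^2=(2e\log N)/N$. From $k<1/\delta$ and $-\log(1-\delta)\le\delta/(1-\delta)$, we have

$$\alpha^{2k}\ge(1-\delta)^{1/\delta}\ge(1-\delta)/e .$$

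Hence $u^2=2(1-\delta)\log N$ satisfies condition 2.3, and

$$1-P_*\le\frac{n+p}{N}\cdot\frac{N^{\delta}}{\sqrt{2(1-\delta)\log N}} .$$

This tends to zero because $\delta\log N\to0$. ∎

As in the original statements, theorem 1 and corollary 1 concern one specified pair at a time.

## 3 Comparison with Earlier Proofs

Nothing in this section is needed for the results above.

**3.1 The Exponential Bound.** Leung and Chan use four lemmas: the exponential Markov inequality, a comparison of moment generating functions with the normal one, and a tail estimate for each layer, obtained by optimizing a parameter. With their equation 2.2, these give

$$1-P_*\le p\,e^{-cn/2}+n\,e^{-cp/2}. \tag{3.1}$$

For $p=rn$, the right-hand side tends to zero if $cN/2-\log N\to\infty$. Condition 1.5 says only that this difference is positive.

The distinction matters for the recommended forgetting constant itself. Take $n=p$, choose $\alpha$ by equation 2.5, and let $k$ be the largest integer satisfying condition 1.5, with $t>k$. Since $k+1$ violates the condition, $\alpha^2cn\le2\log n$. Consequently,

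$$\log n<\frac{cn}{2}\le\frac{\log n}{\alpha^2}=\log n+o(1),$$

and the right-hand side of equation 3.1 tends to 2. In the same case, theorem 1 bounds the failure probability by $\sqrt{2/\log n}$.

We have kept their separation of signal from noise and their union bound. Lemma 1 replaces their four lemmas and covers the full stated range.

**3.2 Comparison with the Normal Tail.** Let $Z$ be a standard normal variable, and write $\overline\Phi(u)=\operatorname{Prob}(Z\ge u)$. Three known routes supply the factor that equation 3.1 lacks.

The moment method (Eaton 1974; Pinelis 1994) first proves $Ef(S)\le Ef(Z)$ for a class of functions larger than the exponentials, such as truncated cubes. It then chooses a suitable $f$ and estimates a normal integral.

The inductive method (Bobkov et al. 2001) proves that $\operatorname{Prob}(S\ge u)$ is at most a constant times $\overline\Phi(u)$. It treats small $u$ separately, conditions on one sign, and rescales the remaining sum. The inductive step requires a proof of the analytic inequality

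$$\overline\Phi\!\left(\frac{u-a}{\sqrt{1-a^2}}\right)+\overline\Phi\!\left(\frac{u+a}{\sqrt{1-a^2}}\right)\le2\,\overline\Phi(u),\qquad u\ge\sqrt3,\quad 0\le a<1 .$$

An estimate of $\overline\Phi$ then yields equation 1.4.

The change-of-measure method is closest to ours. Pinelis (2012), who seeks a sharper bound, uses the same law $Q$ and a similar restriction on $ua_\ell$ in one case of his proof. He controls the distribution of $S$ under $Q$ by the Berry–Esseen theorem. In equation 2.2, the bound $\operatorname{Var}_QS\le1$ does that work.

Each of these routes compares a sum of signs with a normal variable. Lemma 1 dispenses with that step. Beyond reversing one sign, it needs only the Cauchy–Schwarz inequality and the elementary bounds $\cosh z\le e^{z^2/2}$ and $\tanh z\le z$ for $z\ge0$.

Related ideas appear elsewhere. Bobkov et al. (2001) also use a covariance representation to sharpen tail bounds for functions of Gaussian vectors. Häggström et al. (2006) apply coordinate covariances to weighted majority, and Keller and Klein (2019) estimate the influences of halfspaces from tail inequalities.

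**3.3 Magnitude of the Coefficients.** The first two methods allow arbitrary coefficients, whereas lemma 1 assumes $ua_\ell\le\frac12$. That assumption holds in our application, and it can be removed in a few lines.

Assume only that $u>0$ and $\sum_\ell a_\ell^2\le1$. By symmetry, we may take $a_\ell\ge0$. Put $z=u\max_\ell a_\ell$, $m_\ell=\tanh(ua_\ell)$, and $T=\sum_\ell a_\ell\varepsilon_\ell/(1-m_\ell)$. Then $\operatorname{Var}_QT=\sum_\ell a_\ell^2e^{2ua_\ell}\le e^{2z}$, so equation 2.1 gives

$$\sum_\ell a_\ell Q(D_\ell)=\operatorname{Cov}_Q(T,\mathbf 1_A)\le e^z/2 .$$

Leaving the largest factor unestimated, we have $\prod_\ell\cosh(ua_\ell)\le e^{(u^2-z^2)/2}\cosh z$. Thus $P(\varepsilon)\le e^{-(u^2+z^2)/2}\cosh(z)\,Q(\varepsilon)$ on $A$, and

$$uP(A)\le\sum_\ell a_\ell P(D_\ell)\le\frac{e^{2z-z^2/2}+e^{-z^2/2}}{4}\,e^{-u^2/2}\le\frac{e^2+1}{4}\,e^{-u^2/2}.$$

This proves equation 1.4 in general, with $C=(e^2+1)/4<2.1$.

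## 4 Conclusion

For independent equiprobable bipolar components and $N\ge27$, a given pair whose age satisfies condition 1.5 fails to be a fixed point with probability at most

$$\frac{n+p}{N\sqrt{2\log N}} .$$

For layers of proportional size, this establishes the theorem of Leung and Chan over its entire stated range, uniformly in the forgetting constant and the length of training. The proof consists of one covariance identity, used under two product measures, and a union bound.
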